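# A Short Proof that the Least-Informative Tweedie Rule Attains the Bayes MMSE when the Noise Level is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Donoho and Reeves proposed a denoiser for sparse signals in Gaussian noise that uses neither the signal distribution nor the noise level. Their main theorem says that its risk approaches the Bayes risk, outside an event of polynomially small probability. We give a short, self-contained proof for the same rule under the same hypothesis. It rests on one algebraic identity for the Fisher information of a mixture, and uses no minimax theorem.**

## I. Introduction

Each iteration of Approximate Message Passing calls for a scalar denoiser, tuned to a signal distribution and a noise level that the user does not know. This led Donoho and Reeves [1] to study the model

$$Y_i=X_i+Z_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\sim F_X$ and $Z_i\sim N(0,\sigma^2)$ are all independent, and both $F_X$ and $\sigma>0$ are unknown. A rule $\eta$ is judged on a fresh pair $(X,Y)$ by $\mathrm{PMSE}(\eta)=E(\eta(Y)-X)^2$, with the training data held fixed. The smallest possible value is the Bayes risk $\mathrm{PMSE}^*$.

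Their rule has Tweedie's form,

$$\hat\eta_n(y)=y+\hat\sigma_n^2\,\frac{d}{dy}\log f_n^*(y).$$

Here $f_n^*$ has the least Fisher information in a Kolmogorov–Smirnov (KS) ball around the empirical CDF, and $\hat\sigma_n$ is the largest Gaussian scale found in that ball. Theorem IV.1 of [1] states that if $X$ has an atom at zero, then

$$P\{\mathrm{PMSE}(\hat\eta_n)\ge \mathrm{PMSE}^*+\delta_n\}\le\alpha_n, \tag{2}$$

with $\delta_n\to0$ explicit and $\alpha_n\to0$ universal. (We follow the introduction of [1]. Its Section IV misprints the sign in the rule, and has "$=$" for "$\ge$".)

Our proof takes place in $L^2(F_Y)$. The squared distance between the fitted and true scores is at most the difference of their Fisher informations. Expanding one square then bounds the excess risk, and two short limit arguments show that the bound vanishes. Beyond textbook analysis, we use only the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [2]: the empirical CDF $F_n$ of an iid sample from $F_Y$ obeys

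$$P\{|F_n-F_Y|_{KS}>\kappa\}\le 2e^{-2n\kappa^2},\qquad\kappa>0. \tag{3}$$

The argument in [1] goes through a game for the Stein risk functional. It uses Huber's minimax theorem, convergence of the value of the game, semicontinuity and identifiability of the largest normal component, and a perturbation bound in $\sigma$. Most of these are stated there without proof. It also equates the PMSE with the Stein functional evaluated at $\hat\sigma_n^2$, whereas Stein's identity requires the true variance. The proof below avoids that step and assumes none of those lemmas.

Several ingredients have a history. Lemma II.1 is a form of Huber's first-order condition for a least-informative distribution [3], [4, Ch. 4], and corresponds to one side of the saddlepoint relation in [1]. We obtain it by keeping the remainder in the usual proof that Fisher information is convex. Its reading as a Pythagorean inequality follows Csiszár [5] and Grünwald and Dawid [6]. Lemma II.3 uses the easy half of Huber's variational formula for Fisher information. The bracketing of $\hat\sigma_n$ comes from [7] and [1], and identifying a noise scale from the decay of a characteristic function is familiar in deconvolution [8].

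Recently, Kim and Sen [9] obtained rates for the same scale estimator under additional assumptions on the prior, and analyzed a different, likelihood-based denoiser. We know of no proof of (2) subsequent to [1].

## II. The Shape: $\sigma^2$ Known

### A. Excess Risk as a Distance

For a locally absolutely continuous $g\ge0$, put $s_g=g'/g$ on $\{g>0\}$ and $s_g=0$ elsewhere. Then $g'=s_gg$ almost everywhere. The Fisher information is $I(g)=\int s_g^2\,g$. We write $I(G)=I(g)$ if $G$ has such a density, and $I(G)=\infty$ otherwise. The KS ball is the set of CDFs

$$\mathcal F(\kappa;F_0)=\{G:|G-F_0|_{KS}\le\kappa\},\qquad |G-F_0|_{KS}=\sup_y|G(y)-F_0(y)|.$$

The density $f_Y$ is smooth and positive. Let $s=f_Y'/f_Y$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(F_Y)$. Differentiating the convolution that defines $f_Y$ gives Tweedie's formula, $E\{Z|Y\}=-\sigma^2s(Y)$. Hence $I_Y:=I(F_Y)=\|s\|^2\le\sigma^{-2}$.

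The rule $\eta(y)=y+h(y)$ has error $Z+h(Y)$. Conditioning on $Y$ therefore gives

$$\mathrm{PMSE}(\eta)=\mathrm{PMSE}^*+\|h-\sigma^2s\|^2,\qquad \mathrm{PMSE}^*=\sigma^2-\sigma^4I_Y. \tag{4}$$

No moment of $X$ is needed.

### B. A Pythagorean Inequality

**Lemma II.1.** *Let $f>0$ and $g\ge0$, $g\not\equiv0$, have finite Fisher information. Put $g_t=(1-t)g+tf$, and suppose that $I(g_t)\ge I(g)$ for $0<t<1$. Then $g>0$ everywhere, and*

$$\int(s_g-s_f)^2f\le I(f)-I(g). \tag{5}$$

**Proof.** The score $s_{g_t}$ is the average of $s_g$ and $s_f$ with weights $(1-t)g/g_t$ and $tf/g_t$. The formula for the variance of a two-point distribution gives

$$(1-t)g\,s_g^2+tf\,s_f^2-g_t\,s_{g_t}^2=\frac{t(1-t)gf}{g_t}(s_g-s_f)^2.$$

Integrate, use $I(g_t)\ge I(g)$, and divide by $t$:

$$\int\frac{(1-t)g}{g_t}(s_g-s_f)^2f\le I(f)-I(g).$$

As $t\downarrow0$, monotone convergence gives (5) with the integral restricted to $\{g>0\}$.

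Since $f$ is locally bounded below, it follows that $(\log g)'$ is square integrable on any bounded interval where $g>0$. So $\log g$ is bounded on that interval, and $g$ cannot vanish at an endpoint. Thus $\{g>0\}=\mathbf R$. □

### C. The Least-Informative Distribution

The next lemma checks that the rule is well defined.

**Lemma II.2.** *If $|F_n-F_Y|_{KS}\le\kappa<1/2$, then $I$ has a unique minimizer $F_n^*$ in $\mathcal F(\kappa;F_n)$, and its density $f_n^*$ is positive.*

**Proof.** Minimize first over the convex set of all nondecreasing $G:\mathbf R\to[0,1]$ within $\kappa$ of $F_n$. Since $I(g)=4\int((\sqrt g)')^2$, a minimizing sequence has $\sqrt{g_k}$ bounded in $H^1(\mathbf R)$. Along a subsequence, $G_k(0)$ converges and $\sqrt{g_k}$ converges weakly in $H^1$ and locally uniformly. By weak lower semicontinuity of the $L^2$ norm, the pointwise limit $G$ is a minimizer. It is nonconstant because $\kappa<1/2$, so Lemma II.1 with $f=f_Y$ gives $g>0$.

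Suppose $G(-\infty)>0$. Fix $a<\min_iY_i$, keep $G$ on $[a,\infty)$, and replace $g(y)$ by $g(a+(y-a)/c)$ for $y<a$. For $c$ slightly above 1, the new values of $G$ lie in $[0,G(a)]\subset[0,\kappa]$, so they are feasible. The information on $(-\infty,a)$ was positive and is now divided by $c$, a contradiction. Likewise $G(\infty)=1$, so $G$ is a CDF.

By (5), two minimizers have the same score, and hence coincide. □

Write $\rho=(\log f_n^*)'$ and $J=I(F_n^*)>0$. The ball is convex and contains $F_Y$, so (5) gives $\|\rho-s\|^2\le I_Y-J$. Equivalently,

$$\|\rho\|^2-2\langle\rho,s\rangle\le-J. \tag{6}$$

By (4), the excess risk when $\sigma$ is known is thus at most $\sigma^4(I_Y-J)$.

### D. Information in a Shrinking Neighborhood

Let $I_\kappa=\inf\{I(G):G\in\mathcal F(\kappa;F_Y)\}\le I_Y$.

**Lemma II.3.** *$I_\kappa\to I_Y$ as $\kappa\downarrow0$.*

**Proof.** Take $\varphi\in C_c^\infty$ and put $h=-2\varphi'-\varphi^2$. If $I(G)<\infty$, integration by parts gives $\int h\,dG=I(G)-\int(s_g-\varphi)^2dG$. So for $G\in\mathcal F(\kappa;F_Y)$,

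$$I(G)\ge\int h\,dG\ge\int h\,dF_Y-\kappa\int|h'|=I_Y-\|s-\varphi\|^2-\kappa\int|h'|.$$

Take the infimum over $G$, let $\kappa\downarrow0$, and use the density of $C_c^\infty$ in $L^2(F_Y)$. □

## III. The Scale: $\sigma^2$ Unknown and $X$ Sparse

Let $\Phi_\tau$ be the $N(0,\tau^2)$ CDF. As in [1], set

$$\sigma^+(\kappa;F_0)=\sup\{\tau>0:\Phi_\tau\star H\in\mathcal F(\kappa;F_0)\text{ for some CDF }H\}.$$

The sparsity hypothesis is that, for some unknown $\varepsilon<1$,

$$P\{X=0\}\ge1-\varepsilon. \tag{7}$$

**Lemma III.1.** *We have $\sigma^+(\kappa;F_Y)>\sigma$ for all $\kappa>0$. Under (7), $\sigma^+(\kappa;F_Y)\downarrow\sigma$ as $\kappa\downarrow0$.*

**Proof.** The first claim holds because $\Phi_\tau\star F_X\to F_Y$ uniformly as $\tau\downarrow\sigma$.

Suppose the limit exceeds some $\tau>\sigma$. Then $F_Y$ is a weak limit of laws whose characteristic functions are bounded in modulus by $e^{-\tau^2t^2/2}$. Therefore $|Ee^{itX}|\le e^{-(\tau^2-\sigma^2)t^2/2}$. This bound is integrable, so $X$ has a density, contradicting (7). □

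## IV. The General Result

The procedure of [1] has four parts.

- *Radius.* Fix $C>0$ and set $\kappa_n=C\sqrt{\log(n)/n}$.
- *Shape.* Let $f_n^*$ minimize Fisher information over $\mathcal F(\kappa_n;F_n)$, and let $\rho=(\log f_n^*)'$.
- *Scale.* Let $\hat\sigma_n=\sigma^+(\kappa_n;F_n)$.
- *Rule.* Let $\hat\eta_n(y)=y+\hat\sigma_n^2\rho(y)$.

We take $n\ge2$ and $\kappa_n<1/2$, since larger radii give $\hat\sigma_n=\infty$ and no rule. For $\kappa_n<1/2$ the scale is bounded: every member of the ball gives mass at least $1-2\kappa_n$ to $[\min Y_i,\max Y_i]$, while $\Phi_\tau\star H$ has density at most $1/\tau$. Any sample on which the rule is undefined is counted as a failure below.

Put $\tau_n=\sigma^+(2\kappa_n;F_Y)$ and, for $c>0$,

$$\delta_n(c)=\sigma^4(I_Y-I_{2\kappa_n})+c\,\tau_n^2(\tau_n^2-\sigma^2)I_Y.$$

**Theorem IV.1.** *Under (1) and (7), $\delta_n(c)\to0$ for each $c$, and*

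$$P\{\mathrm{PMSE}(\hat\eta_n)\ge\mathrm{PMSE}^*+\delta_n(4)\}\le2n^{-2C^2}. \tag{8}$$

- The failure bound does not depend on $F_X$ or $\sigma$. Increasing $C$ gives any polynomial rate.

- The sequence offered in [1] is

  $$\delta_n^{DR}=M_n-\mathrm{PMSE}^*+2(\tau_n^2-\sigma^2)\big(1+(\sigma^2+\tau_n^2)I_Y\big),$$

  where $M_n=\inf_\psi\sup_{G\in\mathcal F(2\kappa_n;F_Y)}E_G[\sigma^2-2\sigma^2\psi'+\psi^2]$. Integrating by parts and completing the square bounds this expectation below by $\sigma^2-\sigma^4I(G)$. Hence $M_n-\mathrm{PMSE}^*\ge\sigma^4(I_Y-I_{2\kappa_n})$. It follows that $\delta_n(4)\le\delta_n^{DR}$ whenever $(\tau_n^2-\sigma^2)I_Y\le1$, and so for all large $n$.

- For any remaining $n$, we have $\delta_n^{DR}>8\sigma^2$, eight times the risk of not denoising at all. Even there the formula of [1] is valid, with a universal polynomial $\alpha_n$. Indeed, $\delta_n(2)\le\delta_n^{DR}$ always, and Lemma IV.1 below gives

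  $$P\{\mathrm{PMSE}(\hat\eta_n)\ge\mathrm{PMSE}^*+\delta_n(2)\}\le2n^{-2C^2/121}. \tag{9}$$

**Proof of Theorem IV.1.** Lemmas II.3 and III.1 give $\delta_n(c)\to0$.

By (3), the event $|F_n-F_Y|_{KS}\le\kappa_n$ has probability at least $1-2n^{-2C^2}$. On this event $F_Y\in\mathcal F(\kappa_n;F_n)\subset\mathcal F(2\kappa_n;F_Y)$. So the rule is defined, (6) holds, and

$$J\ge I_{2\kappa_n},\qquad\sigma\le\hat\sigma_n\le\tau_n.$$

By (6) and Cauchy–Schwarz, $\|\rho\|^2<4I_Y$. In particular the risk is finite, so we may assume $\tau_n<\infty$. Now (4) and (6) give

$$\begin{aligned}
\mathrm{PMSE}(\hat\eta_n)-\mathrm{PMSE}^*
&=\|\hat\sigma_n^2\rho-\sigma^2s\|^2\\
&=\hat\sigma_n^2(\hat\sigma_n^2-\sigma^2)\|\rho\|^2+\hat\sigma_n^2\sigma^2\big(\|\rho\|^2-2\langle\rho,s\rangle\big)+\sigma^4I_Y\\
&\le\tau_n^2(\tau_n^2-\sigma^2)\|\rho\|^2+\sigma^4(I_Y-I_{2\kappa_n}).
\end{aligned}\tag{10}$$

Since $\tau_n>\sigma$, the last line is less than $\delta_n(4)$. □

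This completes the proof of (2). The remaining lemma serves only to replace the constant 4 by 2. Inserting it in (10), and applying (3) at radius $\kappa_n/11$, proves (9).

**Lemma IV.1.** *If $|F_n-F_Y|_{KS}\le\kappa_n/11$, then $\|\rho\|^2<2I_Y$.*

**Proof.** Write $\kappa=\kappa_n$, $G=F_n^*$ and $g=f_n^*$. Set

$$R=2\langle\rho,s\rangle-\|\rho\|^2-J,\qquad W=-2\rho'-\rho^2,$$

where $W$ is initially a generalized function.

Take $b\in C_c^\infty$ with $|b|\le10\kappa/11$. Since $g>0$, the function $(1-t)G+t(F_Y+b)$ is a CDF in $\mathcal F(\kappa;F_n)$ for small $t>0$, and it has finite information. The information integrand is convex in $t$, so we may differentiate under the integral at $t=0^+$. Minimality gives

$$0\le\int\big[2\rho(f_Y'+b''-g')-\rho^2(f_Y+b'-g)\big]=R+\int Wb'.$$

As $b$ is arbitrary, $W$ is a function with total variation $\mathrm{TV}(W)\le11R/(10\kappa)$. In particular, $\rho$ is locally absolutely continuous.

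On an open interval free of data points, $F_n$ is constant and $G$ is strictly increasing, so $|G-F_n|<\kappa$ there. For $b$ supported in that interval, $G\pm tb$ is feasible for small $t$, and the same differentiation gives $\int Wb'=0$. Hence $W$ is constant on the interval, as for Huber's splines [10]. On each of the two unbounded intervals, $\sqrt g$ is a positive, square-integrable solution of $(\sqrt g)''=-W\sqrt g/4$, and so is a decaying exponential. Thus $\rho=\sqrt{-W}$ in the left tail and $\rho=-\sqrt{-W}$ in the right tail.

Let $p=\rho_+^2$, where $\rho_+=\max(\rho,0)$. Then $p'=-\rho_+(p+W)$. The nonnegative function $|p+W|$ is zero in the left tail, decreases at rate $|p'|$ between data points, and jumps by no more than the size of the jump in $W$. Hence $\mathrm{TV}(p)\le\mathrm{TV}(W)$. Reflection gives the same bound for $\rho_-^2$, so $\mathrm{TV}(\rho^2)\le2\,\mathrm{TV}(W)$.

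Since $|F_Y-G|_{KS}\le12\kappa/11$, integration by parts yields

$$\|\rho\|^2-J=\int\rho^2\,d(F_Y-G)\le\frac{12\kappa}{11}\cdot2\cdot\frac{11R}{10\kappa}=\frac{12}{5}R.$$

Substituting for $R$ gives $17\|\rho\|^2\le24\langle\rho,s\rangle$. By Cauchy–Schwarz, $\|\rho\|^2\le(24/17)^2I_Y<2I_Y$. □
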